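\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newcommand{\SL}{S_{\rm L}}
\newcommand{\SU}{S_{\rm U}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Lnash}{\mathcal{L}^{\rm nf}}
\newcommand{\Lopt}{\mathcal{L}^{\rm opt}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\gee}{\mathcal{G}}
\newcommand{\sdist}{\mathscr{S}}
\newcommand{\pop}{\mathscr{P}}
\newcommand{\sbar}{\overline{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Network Information Has No Worst-Case Value for Scaled Marginal-Cost Tolls in Single-Commodity Routing with Convex Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can a toll designer gain by knowing the network?
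For scaled marginal-cost tolls on two affine links, Ferguson, Brown, and Marden concluded that the network is worth more to the designer than the users' mean price sensitivity, and they left larger networks open.
We solve the problem on the class of all single-commodity networks with convex, continuously differentiable latencies.
In the worst case over this class, knowing the network is worth nothing.
If sensitivities lie in $[\SL,\SU]$, the optimal price of anarchy is $\SU/\SL$.
If their mean $\sbar>\SL$ is also known, it is $1+(\SU-\sbar)/\SL$.
If their distribution is known, it is given by a monopoly-revenue formula.
Each value is the same with and without knowledge of the network.
No map from latency functions to continuous nonnegative tolls does better, provided it leaves constant-latency edges free.
These matching lower bounds use polynomials of unbounded degree.
For affine latencies and sensitivities in $[1,10]$, we give a six-edge network on which a fully informed designer of such tolls cannot beat $19/16$, which exceeds all four of the two-link guarantees.
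On two links with convex latencies and unknown mean, by contrast, knowing the network exactly halves the worst-case excess latency of scaled marginal-cost tolls.
\end{abstract}

\section{Introduction}
Drivers who choose their own routes ignore the delay they impose on others. The resulting loss is usually measured by the \emph{price of anarchy}, the worst ratio of equilibrium to optimal total latency. Marginal-cost tolls remove this loss when all users trade money for time at one known rate~\cite{BMW}. When users differ in price sensitivity, optimal routing can still be induced by tolls computed from the whole network and population~\cite{CDR,FJM}. It can also be approached by very large tolls that charge for latency itself~\cite{BM18}. Both methods may charge for roads that never become congested. A simpler policy is to charge the marginal-cost toll multiplied by a single scaling factor.

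Ferguson, Brown, and Marden~\cite{FBM} asked what a designer should know in order to choose this factor (see also~\cite{FBM23}). On two parallel affine links they compared four designers, who know the network, the mean sensitivity, both, or neither. They found the network to be the more valuable piece of information in the worst case. They also asked whether their bounds extend to richer networks, and when scaled marginal-cost tolls are optimal among other mechanisms.

In this paper we carry out the comparison for all single-commodity networks with convex latencies. For every population we construct a single network on which \emph{every} scaling factor performs, up to $\epsilon$, as badly as the best network-agnostic factor does on its worst network. The worst-case value of network information is therefore zero. The construction also defeats every other mechanism that derives each toll from the edge's latency function and leaves constant-latency edges free. Population information keeps its value, and we compute that value in closed form.

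Earlier bounds for miscalibrated tolls concern tolls that are given, or that are chosen before the network. For homogeneous users, and for heterogeneous users on parallel links, such bounds appear in~\cite{CKKS,MP,BM19}. For heterogeneous users on general networks, Han and Yang~\cite{HY} bound the inefficiency of given tolls. Meir and Parkes~\cite{MP} give bounds in terms of a width parameter of the graph, or of the worst bias in the population. The ratio of the extreme values of time appears in~\cite{GY} as a bound on the gap between time-optimal and money-optimal flows. We know of no earlier exact value on general networks when the scaling factor is chosen after the network is seen.

Our proofs borrow three ideas. The first lemma is a version of Myerson's theorem that a posted price is the best way to sell to one buyer~\cite{My}. Kleer and Sch\"afer~\cite{KS} use a similar argument, and obtain a formula of the same shape, to compare perturbed and unperturbed equilibria on series-parallel graphs. Our lower-bound networks are built from Roughgarden's generalized Braess graphs and their latency pattern~\cite{R06}. Finally, Brown and Marden~\cite{BM19} placed a constant edge in parallel with the Braess network to show that a given network-agnostic mechanism can do harm. Their latencies are tuned to the mechanism, whereas ours must work against all mechanisms at once.

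\section{Model and Performance Metrics}

\subsection{Routing Game}
A network $G$ is a finite directed graph with one origin, one destination, and a latency function $\ell_e:[0,1]\to[0,\infty)$ on each edge $e$. Each $\ell_e$ is nondecreasing, convex, and continuously differentiable. An edge is \emph{congestible} if its latency is not constant. A flow $f$ spreads one unit of traffic over the simple origin--destination paths and puts mass $f_e$ on edge $e$. Its total latency is
\[
\Lat(f)=\sum_e f_e\,\ell_e(f_e),
\]
and $\Lopt(G)$ is the minimum over all flows. We write $\gee$ for the class of all such networks with $\Lopt(G)>0$, and $\gee_2\subset\gee$ for those made of two parallel links.

For $a,a'\in[0,1]$, convexity gives $\ell_e(a')\ge\ell_e(a)+(a'-a)\ell_e'(a)$, and monotonicity gives $(a'-a)^2\ell_e'(a)\ge0$. Hence any two flows $f,g$ satisfy
\begin{equation}\label{eq:convex}
\Lat(g)\ \ge\ \sum_e\Big[g_e\,\ell_e(f_e)+(g_e-f_e)\,f_e\,\ell_e'(f_e)\Big].
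\end{equation}

Fix $0<\SL<\SU$ and put $p=\SU/\SL$. A \emph{population} is a measurable map $s:[0,1]\to[\SL,\SU]$ that gives each user $x$ a price sensitivity $s(x)$. Under tolling functions $\tau_e\ge0$ and flow $f$, a path $P$ has latency $\ell_P=\sum_{e\in P}\ell_e(f_e)$ and toll $\tau_P=\sum_{e\in P}\tau_e(f_e)$. Its cost to user $x$ is
\[
J_x(P)=\ell_P+s(x)\,\tau_P .
\]
A \emph{Nash flow} arises from a measurable assignment $x\mapsto P(x)$ in which each user has a path of minimum cost. We use Schmeidler's theorem~\cite{Sch}: a nonatomic game with finitely many actions has a pure equilibrium if costs are measurable in the player and continuous in the masses choosing each action. In particular, Nash flows exist when tolls are continuous.

\subsection{Taxation Mechanisms \& Performance Metrics}
A \emph{taxation mechanism} $T$ maps each latency function to a continuous tolling function $[0,1]\to[0,\infty)$, and edge $e$ receives $\tau_e=T(\ell_e)$. As in~\cite{FBM}, a designer who knows the network may choose $T$ accordingly, but edges with the same latency function receive the same tolling function. Theorem~\ref{thm:edge} drops this requirement. We call $T$ \emph{congestion-only} if it maps constant functions to zero. The main example is the \emph{scaled marginal-cost toll} $T(k)$ with $k\ge0$, which charges
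\[
\tau_e(f_e)=k\,f_e\,\ell_e'(f_e).
\]

The designer's knowledge of the users is a set $\pop$ of possible populations. We write $\sdist$ for the set of all populations and $\sdist(\sbar)$ for those with mean $\sbar$. Let $\Lnash(G,s,T)$ be the supremum of $\Lat$ over Nash flows, and let
\[
\poa(G,s,T)=\frac{\Lnash(G,s,T)}{\Lopt(G)} .
\]
When $G$ or $s$ is replaced by a set, we take the supremum over that set.

\subsection{Optimal Tolling \& Our Contributions}
The optimal guarantees of scaled marginal-cost tolls without and with knowledge of the network are
\[
\poa^*(\gee,\pop)=\inf_{k\ge0}\poa(\gee,\pop,T(k)),
\qquad
\poa^*(G,\pop)=\inf_{k\ge0}\poa(G,\pop,T(k)).
\]
Clearly $\sup_{G\in\gee}\poa^*(G,\pop)\le\poa^*(\gee,\pop)$. The gap between the two sides is the worst-case value of network information.

Let $F_s(\sigma)$ be the mass of users with $s(x)\le\sigma$, and define
\begin{equation}\label{eq:rho}
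\rho(s)=1+\sup_{\sigma\in[\SL,\SU]}F_s(\sigma)\Big(\frac{\SU}{\sigma}-1\Big),
\qquad
\rho(\pop)=\sup_{s\in\pop}\rho(s).
\end{equation}
User $x$ values a unit of time at $1/s(x)$, which exceeds the lowest possible value by $1/s(x)-1/\SU$. Thus $(\rho(s)-1)/\SU$ is the most a monopolist could earn by posting one price to buyers with these excess values. We say that $s$ \emph{reaches} $\SU$ if $F_s(\sigma)<1$ for every $\sigma<\SU$. For a known heterogeneous population this is no restriction, since $\SU$ can be lowered to the essential supremum of $s$.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|c|}
\hline
 & $\sdist$ & $\sdist(\sbar)$, $\sbar>\SL$ & $\{s\}$, $s$ reaches $\SU$\\
 & \emph{mean-agnostic} & \emph{mean-aware} & \emph{population-aware}\\
\hline\hline
\emph{network-agnostic} & $\SU/\SL$ & $1+(\SU-\sbar)/\SL$ & $\rho(s)$\\
\hline
\emph{network-aware} & $\SU/\SL$ & $1+(\SU-\sbar)/\SL$ & $\rho(s)$\\
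\hline\hline
value for $s$ uniform on $[1,10]$ & $10$ & $5.5$ & $\approx1.52$\\
\hline
\end{tabular}
\caption{The optimal price of anarchy in the worst case over $\gee$ (Corollary~\ref{cor:table}). The values are the same for scaled marginal-cost tolls and for all congestion-only mechanisms.}
\label{fig:table}
\end{figure}

\medskip\noindent\textbf{\textit{Network-agnostic:}} Theorem~\ref{thm:upper} gives a scaling factor that guarantees $\rho(\pop)$ on every network in $\gee$.

\medskip\noindent\textbf{\textit{Network-aware \& population-aware:}} Theorem~\ref{thm:lower} is the matching lower bound for each population that reaches $\SU$. Together the two theorems give Figure~\ref{fig:table}. Every mean $\sbar>\SL$ improves the guarantee, although the improvement tends to zero as $\sbar\downarrow\SL$. Knowing the network improves none of the three guarantees.

\medskip\noindent\textbf{\textit{Network-aware, edge-specific tolls:}} Theorem~\ref{thm:edge} shows that the value $\SU/\SL$ persists even if each congestible edge can be priced separately.

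\medskip\noindent\textbf{\textit{Network-aware, affine latencies:}} For $\SL=1$ and $\SU=10$, the four two-link guarantees reported in~\cite{FBM} range from $1.0494$ to $1.176$. Theorem~\ref{thm:affine} gives a lower bound of $1.1875$ on six affine edges, so none of the four extends to general affine networks.

\medskip\noindent\textbf{\textit{Network-aware, two links:}} Theorem~\ref{thm:two} shows that on $\gee_2$, knowing the network lowers the mean-agnostic guarantee of scaled marginal-cost tolls from $\sqrt p$ to $(1+\sqrt p)/2$. Nonlinear latencies alone therefore do not explain why the two rows of Figure~\ref{fig:table} agree.

\section{Main Results}

\subsection{Network-agnostic}
We begin with what a designer can guarantee without seeing the network.

\begin{theorem}\label{thm:upper}
Let $\pop\subseteq\sdist$ be nonempty and let $k=\rho(\pop)/\SU$. Then
\[
\poa(\gee,\pop,T(k))\le\rho(\pop).
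\]
\end{theorem}

All users choose from the same paths, so the paths act as a menu that sells time savings at posted prices. The following lemma limits what such a menu can collect.

\begin{lemma}\label{lem:revenue}
Let $f$ be a Nash flow for population $s$ under any tolls. Every origin--destination path $Q$ satisfies
\begin{equation}\label{eq:revenue}
\sum_e f_e\tau_e(f_e)+\frac{\Lat(f)}{\SU}\ \le\ \tau_Q+\frac{\rho(s)}{\SU}\,\ell_Q .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta(x)=1/s(x)-1/\SU\ge0$, and call $\pi_P=\tau_P+\ell_P/\SU$ the \emph{price} of path $P$. Dividing $J_x$ by $s(x)$ shows that user $x$ minimizes $\pi_P+\theta(x)\ell_P$. The left side of~\eqref{eq:revenue} equals $\int_0^1\pi_{P(x)}\,dx$.

Let $\pi_0=\pi_Q$ and $\lambda_0=\ell_Q$. Let $\pi_1<\dots<\pi_m$ be the prices above $\pi_0$ that some user pays. A user who pays one of these has $\theta(x)>0$, since otherwise $Q$ would be better. Hence all chosen paths of price $\pi_i$, $i\ge1$, have the same latency $\lambda_i$. Such a user does not prefer the cheaper option $(\pi_{i-1},\lambda_{i-1})$, so $\lambda_i<\lambda_{i-1}$. Set
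\[
\theta_i=\frac{\pi_i-\pi_{i-1}}{\lambda_{i-1}-\lambda_i}>0,\qquad 1\le i\le m .
\]
A user who pays $\pi_i$ has $\theta(x)\ge\theta_i$, and also $\theta(x)\le\theta_{i+1}$ if $i<m$. Therefore $\theta_1\le\dots\le\theta_m$, and every user who pays at least $\pi_i$ has $\theta(x)\ge\theta_i$.

Let $N_i$ be the mass of users who pay at least $\pi_i$, and define $\sigma_i\in[\SL,\SU)$ by $1/\sigma_i-1/\SU=\theta_i$. Then $N_i\le F_s(\sigma_i)$, so~\eqref{eq:rho} gives $\theta_iN_i\le(\rho(s)-1)/\SU$. Since $\lambda_m\ge0$,
\[
\int_0^1(\pi_{P(x)}-\pi_Q)\,dx
\le\sum_{i=1}^m(\pi_i-\pi_{i-1})N_i
=\sum_{i=1}^m\theta_iN_i(\lambda_{i-1}-\lambda_i)
\le\frac{\rho(s)-1}{\SU}\,\ell_Q .
\]
Adding $\pi_Q=\tau_Q+\ell_Q/\SU$ to both sides gives~\eqref{eq:revenue}.
\end{proof}

We next evaluate the bound and the scaling factor in the two settings of~\cite{FBM}.

\begin{proposition}\label{prop:k}
For $\SL<\sbar\le\SU$,
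\[
\rho(\sdist)=\frac{\SU}{\SL},\qquad
\rho(\sdist(\sbar))=1+\frac{\SU-\sbar}{\SL}.
\]
Both suprema are unchanged when restricted to populations that reach $\SU$. The corresponding scaling factors are $1/\SL$ and $(\SL+\SU-\sbar)/(\SL\SU)$.
\end{proposition}

\begin{proof}
The bound $\rho(s)\le p$ is immediate. If $s$ has mean $\sbar$, Markov's inequality for $\SU-s$ gives $F_s(\sigma)(\SU-\sigma)\le\SU-\sbar$. Dividing by $\sigma\ge\SL$ gives $\rho(s)\le1+(\SU-\sbar)/\SL$.

The population with mass $R<1$ at $\SL$ and the rest at $\SU$ reaches $\SU$ and has $\rho(s)=1+R(p-1)$. Let $R\uparrow1$ in the first case, and take $R=(\SU-\sbar)/(\SU-\SL)$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f$ be a Nash flow for some $s\in\pop$ under $T(k)$, and let $g$ be an optimal flow. Use $\rho(s)/\SU\le k$ in~\eqref{eq:revenue}, and average over paths $Q$ with the weights given by $g$. Since $\tau_e(f_e)=kf_e\ell_e'(f_e)$, this yields
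\[
\frac{\Lat(f)}{\SU}\le k\sum_e\Big[g_e\ell_e(f_e)+(g_e-f_e)f_e\ell_e'(f_e)\Big]\le k\,\Lat(g),
\]
where the last step is~\eqref{eq:convex}. Finally, $k\SU=\rho(\pop)$.
\end{proof}

\subsection{Network-aware, population-aware}
We now let the designer see both the network and the population before choosing a mechanism.

\begin{theorem}\label{thm:lower}
Let $s$ reach $\SU$ and let $\epsilon>0$. There is a network $G\in\gee$ with polynomial latencies such that every congestion-only mechanism $T$ has
\[
\poa(G,s,T)\ge\rho(s)-\epsilon .
\]
\end{theorem}

The network has just enough capacity to carry everyone on slow paths. A fast path saves one unit of time but uses a fraction $1/n$ more capacity, and displaced traffic must take a long bypass. Tolls high enough to keep insensitive users off the fast paths drive sensitive users onto the bypass. Lower tolls let the insensitive users displace them onto it.

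The graph $H_n$ has origin $u_0$, destination $v_{n+1}$, and further vertices $u_1,\dots,u_n,v_1,\dots,v_n$. These are joined by:
\begin{itemize}
\item a chain $A_j$ of $j$ congestible edges from $u_0$ to $u_j$, for $1\le j\le n$;
\item a chain $B_j$ of $n+1-j$ congestible edges from $v_j$ to $v_{n+1}$, for $1\le j\le n$;
\item an edge $u_j\to v_j$ of latency $0$, for $1\le j\le n$;
\item an edge $u_j\to v_{j+1}$ of latency $1$, for $0\le j\le n$;
\item a \emph{bypass} $u_0\to v_{n+1}$ of constant latency $b$.
\end{itemize}
Each chain has its own interior vertices. All $n(n+1)$ congestible edges have the same latency function $\ell$.

Apart from the bypass there are two kinds of paths. The \emph{fast} path $P_j$, $1\le j\le n$, passes through $u_j\to v_j$ and has $n+1$ congestible edges. The \emph{slow} path $Q_j$, $0\le j\le n$, passes through $u_j\to v_{j+1}$ and has $n$ congestible edges. Chain $A_j$ lies on $P_j$ and $Q_j$, and chain $B_j$ lies on $P_j$ and $Q_{j-1}$. So each congestible edge lies on exactly one fast path and exactly one slow path.

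A flow is \emph{symmetric} if it puts mass $z$ on the bypass, spreads mass $m$ evenly over the fast paths, and spreads the rest evenly over the slow paths. Each congestible edge then carries $y/(n+1)$, where
\begin{equation}\label{eq:load}
y=1+\frac mn-z .
\end{equation}

\begin{lemma}\label{lem:sym}
For every population and every congestion-only mechanism $T$, the network $H_n$ has a symmetric Nash flow. Put $Y=n\,\ell(\frac{y}{n+1})$ and $M=n\,T(\ell)(\frac{y}{n+1})\ge0$. The costs to user $x$ of a fast path, a slow path, and the bypass are, respectively,
\begin{equation}\label{eq:three}
\Big(1+\frac1n\Big)\big(Y+s(x)M\big),\qquad 1+Y+s(x)M,\qquad b .
\end{equation}
\end{lemma}

\begin{proof}
Counting edges gives~\eqref{eq:three} for every symmetric flow. These costs are continuous in $(m,z)$, so the game with the three actions \emph{fast}, \emph{slow}, and \emph{bypass} has a pure equilibrium by Schmeidler's theorem. Divide the users who choose \emph{fast} into $n$ sets of equal mass, and those who choose \emph{slow} into $n+1$ such sets. Assigning these sets to the corresponding paths gives a symmetric Nash flow.
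\end{proof}

\begin{lemma}\label{lem:bad}
Let $s$ reach $\SU$, let $\sigma\in[\SL,\SU)$, and let $1<r<\SU/\sigma$. Equip $H_n$ with
\[
\ell(f)=n^{-2}\big((n+1)f\big)^{n^2},\qquad b=1+rn .
\]
Then $\Lopt\le1+1/n$. Under any congestion-only mechanism, every symmetric Nash flow has
\[
\Lat\ge1+(r-1)F_s(\sigma)-o(1)
\]
as $n\to\infty$, where the error term does not depend on the mechanism.
\end{lemma}

\begin{proof}
Here $Y=y^{n^2}/n$, and a symmetric flow has total latency
\begin{equation}\label{eq:symcost}
\Lat=yY+(1-m-z)+bz=yY+1-m+rnz .
\end{equation}
Taking $m=z=0$ shows that $\Lopt\le1+1/n$.

Consider a symmetric Nash flow. If $\Lat>r$ there is nothing to prove, so assume $\Lat\le r$. Then $z\le r/b<1/n$. Also $Y\le r$, because $Y\le1/n$ when $y\le1$ and $Y\le yY\le r$ when $y>1$. Consequently
\[
y\le1+\delta_n,\qquad\text{where }\delta_n=(rn)^{1/n^2}-1=o(1/n).
\]
By~\eqref{eq:load}, traffic on the fast paths forces traffic onto the bypass:
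\begin{equation}\label{eq:displace}
z\ge\frac mn-\delta_n .
\end{equation}

Fix $\sigma'\in(r\sigma,\SU)$. Users with $s(x)>\sigma'$ have a fixed positive mass, while $z<1/n$. For large $n$, one of them therefore avoids the bypass. This user pays a toll of at least $M$ and has cost at most $b$, so $M\le b/\sigma'$.

For a user with $s(x)\le\sigma$, the cost of a fast path minus that of a slow path is then
\[
\frac{Y+s(x)M}{n}-1\ \le\ \frac rn+\frac{\sigma}{\sigma'}\cdot\frac{1+rn}{n}-1 .
\]
The right side tends to $r\sigma/\sigma'-1<0$. So for large $n$, independently of the mechanism, no such user takes a slow path. This gives $m\ge F_s(\sigma)-z\ge F_s(\sigma)-1/n$. Substituting~\eqref{eq:displace} into~\eqref{eq:symcost},
\[
\Lat\ge1+(r-1)m-rn\delta_n\ge1+(r-1)F_s(\sigma)-\frac{r-1}{n}-rn\delta_n . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The point $\sigma=\SU$ contributes zero to the supremum in~\eqref{eq:rho}. We can therefore choose $\sigma\in[\SL,\SU)$ and $r\in(1,\SU/\sigma)$ with $1+(r-1)F_s(\sigma)>\rho(s)-\epsilon$. Apply Lemmas~\ref{lem:sym} and~\ref{lem:bad} with $n$ large.
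\end{proof}

\begin{corollary}\label{cor:table}
Let $\pop$ be $\sdist$, or $\sdist(\sbar)$ with $\SL<\sbar\le\SU$, or any nonempty set of populations that reach $\SU$. Then
\[
\sup_{G\in\gee}\poa^*(G,\pop)=\poa^*(\gee,\pop)=\rho(\pop),
\]
and $k=\rho(\pop)/\SU$ attains this guarantee. The equalities also hold when both infima are taken over all congestion-only mechanisms.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} bounds all of these quantities above by $\rho(\pop)$. Theorem~\ref{thm:lower} bounds them below by $\rho(s)$ for each $s\in\pop$ that reaches $\SU$. The supremum of these lower bounds is $\rho(\pop)$, by Proposition~\ref{prop:k} in the first two cases and by definition in the third.
\end{proof}

At the excluded mean $\sbar=\SL$ the population is homogeneous, and $k=1/\SL$ routes it optimally. The guarantee is thus discontinuous there: an arbitrarily small mass of sensitive users raises it from $1$ to nearly $p$.

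\subsection{Network-aware, edge-specific tolls}
The previous proof used the fact that identical edges receive identical tolling functions. In the worst case over populations, this is not needed.

\begin{theorem}\label{thm:edge}
For every $\epsilon>0$ there are a network $G\in\gee$ with polynomial latencies and a population $s\in\sdist$ with the following property. Under any nonnegative tolls that vanish on constant-latency edges, every Nash flow $f$ satisfies
\[
\Lat(f)\ge(p-\epsilon)\,\Lopt(G).
\]
The tolls may be fixed or flow-dependent, and may differ from edge to edge.
\end{theorem}

\begin{proof}
Fix $1<r'<r<p$. Equip $H_n$ with
\[
\ell(f)=n^{-3}(f/c)^{n^3},\qquad c=\frac{n}{n^2+1},\qquad b=1+rn .
\]
Let a mass $n^{-3/2}$ of \emph{high} users have sensitivity $\SU$, and let the remaining \emph{low} users have sensitivity $\SL$. Sending $c/n$ along each slow path and $c-c/n$ along each fast path routes one unit and puts $c$ on every congestible edge. Hence
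\[
\Lopt\le\frac{(n+1)c}{n}+\frac{n(n+1)c}{n^{3}}=\frac{1+o(1)}{n}.
\]
Since $r'$ can be taken close to $p$, it suffices to show that for large $n$ no Nash flow has $\Lat(f)\le r'/n$. Suppose that one does. The implied constants below depend only on $r$, $r'$, and $p$.

\emph{Step 1: congestion is small.} A congestible edge with $f_e>c$ has $c\,\ell(f_e)\le\Lat(f)$, so $(f_e/c)^{n^3}=O(n^3)$. Thus every congestible edge has $f_e\le c\,(1+O(n^{-3}\log n))$. Separating the edges with $f_e\le c$ from the others also gives
\[
\sum_{e\text{ congestible}}\ell(f_e)\le\frac{n(n+1)}{n^{3}}+\frac{\Lat(f)}{c}=O(1).
\]
So every path other than the bypass has latency $O(1)$.

\emph{Step 2: nearly all slow paths carry low users.} The bypass carries mass $z\le\Lat(f)/b\le(r'/r)n^{-2}$. Fix $j\in\{0,\dots,n\}$. Every path other than $Q_j$ and the bypass traverses one of the $n$ chains $B_1,\dots,B_j,A_{j+1},\dots,A_n$. Since $1-nc=1/(n^2+1)$, the mass on $Q_j$ is at least
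\[
1-z-nc\,\big(1+O(n^{-3}\log n)\big)\ \ge\ \big(1-r'/r-o(1)\big)\,n^{-2}.
\]
Hence every slow path is used. The high users have mass $n^{-3/2}$, so only $O(\sqrt n)$ slow paths carry no low user.

\emph{Step 3: two incompatible bounds.} Write $J_{\rm L}$ and $J_{\rm U}$ for the path costs of low and high users, and let $J^*=\min_PJ_{\rm L}(P)$. Since $z<n^{-3/2}$, some high user avoids the bypass. That user's path has toll at most $b/\SU$ and latency $O(1)$, so
\begin{equation}\label{eq:Jupper}
J^*\le\frac{r}{p}\,n+O(1).
\end{equation}
If $Q_j$ carries a low user, then $J_{\rm L}(Q_j)=J^*$. Otherwise it carries a high user. In that case $J_{\rm U}\le pJ_{\rm L}$ gives
\[
\SU\,\tau_{Q_j}\le J_{\rm U}(Q_j)=\min_PJ_{\rm U}(P)\le pJ^*,
\]
so $\SL\tau_{Q_j}\le J^*$ and $J_{\rm L}(Q_j)\le J^*+O(1)$. Each congestible edge lies on one fast and one slow path, and the other edges are untolled. Therefore
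\[
nJ^*\le\sum_{j=1}^nJ_{\rm L}(P_j)=\sum_{j=0}^nJ_{\rm L}(Q_j)-(n+1)\le(n+1)J^*+O(\sqrt n)-(n+1).
\]
This gives $J^*\ge n-O(\sqrt n)$, which contradicts~\eqref{eq:Jupper} for large $n$ because $r<p$.
\end{proof}

The restriction on constant-latency edges cannot be dropped from Theorem~\ref{thm:lower} or Theorem~\ref{thm:edge}. Without it, the tolls of~\cite{BM18} and~\cite{CDR,FJM}, respectively, approach or attain optimal routing.

\subsection{Network-aware, affine latencies}
The graph $H_1$ has six edges. It is the Braess network with a bypass used in~\cite{BM19}, and it already gives a lower bound within the latency class of~\cite{FBM}.

\begin{theorem}\label{thm:affine}
Let $p\ge5$, $w=\sqrt{p-1}$, and $R=w/(1+w)$. Let $s$ have mass $R$ at $\SL$ and mass $1-R$ at $\SU$. Let $G$ be $H_1$ with $\ell(f)=f$ and $b=2+wR/2$. Then every congestion-only mechanism $T$ has
\[
\poa(G,s,T)\ge1+\frac{R^2}{3}.
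\]
\end{theorem}

For $p=10$ we have $R=3/4$ and $b=25/8$, and the bound is $19/16$. As $p\to\infty$ it tends to $4/3$, the price of anarchy of untolled affine networks~\cite{RT}.

\begin{proof}
Put $\gamma=b-2$. The definitions give
\[
\gamma=\tfrac12(p-1)(1-R),\qquad \gamma(1-R)=\tfrac12R^2,\qquad \gamma\ge R,
\]
where the last relation uses $w\ge2$. Take the symmetric Nash flow of Lemma~\ref{lem:sym}. Here $Y=(1+m-z)/2$, and
\[
\Lat=2Y^2+(1-m-z)+bz=\tfrac32+\tfrac12(m-z)^2+\gamma z .
\]
The flow with $m=z=0$ shows that $\Lopt\le3/2$. It therefore suffices to prove that $\frac12(m-z)^2+\gamma z\ge\frac12R^2$. This is clear if $z\ge1-R$, so assume $z<1-R$. Then some user of sensitivity $\SU$ avoids the bypass, and~\eqref{eq:three} gives
\begin{equation}\label{eq:high}
Y+\SU M\le1+\gamma .
\end{equation}

Suppose that $m<R$. Then some user of sensitivity $\SL$ avoids the fast path, and~\eqref{eq:three} gives $Y+\SL M\ge1$. Moreover $1-Y>(1-R)/2$. Hence
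\[
Y+\SU M\ge Y+p(1-Y)=1+(p-1)(1-Y)>1+\gamma,
\]
contradicting~\eqref{eq:high}. So $m\ge R$, and
\[
\tfrac12(m-z)^2+\gamma z\ \ge\ R(m-z)-\tfrac12R^2+\gamma z\ \ge\ \tfrac12R^2+(\gamma-R)z\ \ge\ \tfrac12R^2 . \qedhere
\]
\end{proof}

\subsection{Network-aware, two links}
Finally, we keep convex latencies and return to the topology of~\cite{FBM}. Here knowing the network removes exactly half of the worst-case excess latency.

\begin{theorem}\label{thm:two}
For scaled marginal-cost tolls on two parallel links,
\[
\poa^*(\gee_2,\sdist)=\sqrt p,\qquad
\sup_{G\in\gee_2}\poa^*(G,\sdist)=\frac{1+\sqrt p}{2}.
\]
\end{theorem}

Fix $G\in\gee_2$. Call a flow a \emph{$t$-equilibrium} if it is a Nash flow when all users have edge costs $\ell_e(f_e)+tf_e\ell_e'(f_e)$. Let $\Delta(t)$ be the supremum of $\Lat(f)/\Lopt(G)-1$ over $t$-equilibria.

\begin{lemma}\label{lem:homog}
For $G\in\gee_2$, we have $\poa(G,\sdist,T(k))=1+\sup_{t\in[k\SL,k\SU]}\Delta(t)$.
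\end{lemma}

\begin{proof}
Homogeneous populations give the lower bound. Conversely, take a Nash flow for some $s\in\sdist$. If both links are used, their cost difference is affine in the sensitivity, nonpositive for one user, and nonnegative for another. It therefore vanishes at some $\sigma\in[\SL,\SU]$. If only one link is used, let $\sigma$ be the sensitivity of any user on it. In both cases the flow is a $k\sigma$-equilibrium.
\end{proof}

Separate bounds on the harm from undercharging and from overcharging are studied in~\cite{CKKS,MP}. The next lemma bounds the two jointly on a single network.

\begin{lemma}\label{lem:joint}
We have $\Delta(1)=0$, and for $0<t<1<t'$,
\[
\frac{t}{1-t}\,\Delta(t)+\frac{1}{t'-1}\,\Delta(t')\le1 .
\]
\end{lemma}

\begin{proof}
Let $g$ be optimal and let $f$ be a $t$-equilibrium. Inequality~\eqref{eq:convex} and the equilibrium condition give
\[
\Lat(f)-\Lat(g)\le\sum_e\big(\ell_e(f_e)+f_e\ell_e'(f_e)\big)(f_e-g_e),
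\qquad
\sum_e\big(\ell_e(f_e)+tf_e\ell_e'(f_e)\big)(f_e-g_e)\le0 .
\]
Both hold for every $t\ge0$, and at $t=1$ they give $\Delta(1)=0$. For $0<t<1$, eliminating the derivative terms and using monotonicity gives
\[
\frac{t}{1-t}\big(\Lat(f)-\Lat(g)\big)\le\sum_e\ell_e(f_e)(g_e-f_e)\le\sum_e\int_0^{g_e}\ell_e(a)\,da .
\]
For a $t'$-equilibrium $h$, eliminating the latency terms and using convexity gives
\[
\frac{\Lat(h)-\Lat(g)}{t'-1}\le\sum_eh_e\ell_e'(h_e)(g_e-h_e)\le\sum_eh_e\big(\ell_e(g_e)-\ell_e(h_e)\big)\le\sum_e\int_0^{g_e}\big(\ell_e(g_e)-\ell_e(a)\big)\,da .
\]
In the last step, a term with $h_e>g_e$ is nonpositive on the left. For $h_e\le g_e$, the integrand is nonnegative and is at least $\ell_e(g_e)-\ell_e(h_e)$ on $[0,h_e]$. The right sides of the last two displays add up to $\Lat(g)$.
\end{proof}

\begin{lemma}\label{lem:twoex}
Let $\alpha\in[0,1]$, $1<w<\sqrt p$, and $\epsilon>0$. Some $G\in\gee_2$ has
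\[
\Delta(t)\ge\alpha(w-1)-\epsilon\ \text{ for all }t\in[0,1/\sqrt p],
\qquad
\Delta(t)\ge(1-\alpha)(w-1)-\epsilon\ \text{ for all }t\ge\sqrt p .
\]
\end{lemma}

\begin{proof}
Put $X=\alpha+(1-\alpha)w\le w$. Let $\phi$ be the continuous function with slope $-w$ on $[0,\alpha]$, slope $-1/w$ on $[\alpha,X]$, and value $0$ on $[X,\infty)$. It is convex, with $\phi(\alpha)=1-\alpha$ and $\phi(0)=1+\alpha(w-1)$.

For large $N$, let $\phi_N(\xi)=N\int_\xi^{\xi+1/N}\phi$. This function is convex, nonincreasing, and continuously differentiable. It satisfies $0\le\phi_N\le\phi$ and $|\phi_N'|\le w$ everywhere, and $|\phi_N'|\ge1/w$ on $[0,X-1/N]$.

Give link~1 the constant latency $N$ and link~2 the latency $\phi_N(N(1-f_2))$. With $\xi=Nf_1$,
\[
\Lat=\xi+(1-\xi/N)\,\phi_N(\xi),
\]
so the choice $\xi=\alpha$ shows that $\Lopt\le1$. In a $t$-equilibrium, users compare $N$ with $\phi_N(\xi)+t(N-\xi)|\phi_N'(\xi)|$.

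If $t\le1/\sqrt p$, the cost of link~2 at $\xi=0$ is at most $w+Nw/\sqrt p<N$. So $\xi=0$ is a $t$-equilibrium, with $\Lat=\phi_N(0)\ge1+\alpha(w-1)-w/N$.

If $t\ge\sqrt p$ and $\xi\le X-1/N$, link~2 carries flow and costs at least $\sqrt p\,(N-w)/w>N$. So every $t$-equilibrium has $\Lat\ge\xi>X-1/N=1+(1-\alpha)(w-1)-1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use Lemma~\ref{lem:homog} throughout. Every $k\ge0$ has $k\SL\le1/\sqrt p$ or $k\SU\ge\sqrt p$. For the network-agnostic lower bound, apply Lemma~\ref{lem:twoex} with $\alpha=1$ in the first case and $\alpha=0$ in the second. For the network-aware lower bound, apply it with $\alpha=1/2$, which covers both cases on one network. Then let $w\uparrow\sqrt p$ and $\epsilon\downarrow0$.

Lemma~\ref{lem:joint} implies that $1+\Delta(t)\le\max\{t,1/t\}$ for $t>0$. So $k=(\SL\SU)^{-1/2}$ guarantees $\sqrt p$ on every $G\in\gee_2$.

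For the network-aware upper bound, fix $G$ and $\beta>(\sqrt p-1)/2$. Call $t>0$ \emph{bad} if $\Delta(t)>\beta$, and note that $1$ is not bad. Suppose that $t<1<t'$ are both bad. By Lemma~\ref{lem:joint}, the numbers $\lambda=\beta t/(1-t)$ and $\lambda'=\beta/(t'-1)$ have sum at most $1$. Hence
\[
\frac{t'}{t}=\Big(1+\frac{\beta}{\lambda}\Big)\Big(1+\frac{\beta}{\lambda'}\Big)\ge\Big(1+\frac{\beta}{\sqrt{\lambda\lambda'}}\Big)^2\ge(1+2\beta)^2>p .
\]
Let $t_0$ be the supremum of the bad points below $1$, or $0$ if there are none. Let $t_1$ be the infimum of the bad points above $1$, or $\infty$ if there are none. Then $t_1>pt_0$, so some interval $[k\SL,k\SU]$ lies inside $(t_0,t_1)$ and contains no bad point. This $k$ guarantees $1+\beta$ on $G$. Letting $\beta\downarrow(\sqrt p-1)/2$ completes the proof.
\end{proof}

\section{Conclusion}
On single-commodity networks with convex latencies, the best worst-case guarantee of a congestion-only mechanism depends only on what is known about the users, in each setting of Figure~\ref{fig:table}. A scaled marginal-cost toll chosen without seeing the network attains it. This is a statement about the worst network, and knowledge of a particular network can still help.

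Two questions remain open. First, our matching lower bounds use polynomials of growing degree. For a fixed degree, including the affine case, we have not determined the exact value of network information on general networks. Second, for edge-specific tolls we have settled the worst case over populations, but not the value for a fixed mean or a fixed population.

\end{document}
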